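# When Is It Enough to Hide Sold-Out Products? Joint Placement, Personalization, and Fulfillment with Assortments Fixed in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to run an online store is to decide in advance what each kind of customer will see, and to use live inventory only to hide what has sold out. We ask what this costs in the joint placement, personalization, and fulfillment problem of Fadin, El Housni, and Topaloglu, where profit depends on the product, the customer type, and the warehouse. Hiding one product diverts its customers, who can exhaust other products before their most profitable buyers arrive.

Let $\kappa$ be the smaller of the minimum warehouse capacity per product and the minimum product supply per warehouse. Under any random utility model with independent, possibly non-stationary arrivals, we construct a policy of this simple kind that loses at most a fraction $(\sqrt{2\ln\kappa}+3)/\sqrt\kappa$ of the optimal adaptive profit. The bound has no other dependence on the numbers of products, warehouses, or types, and the construction takes polynomial time given an assortment oracle. The leading term $\sqrt{2\ln\kappa/\kappa}$ is the best possible, including its constant, already under multinomial logit choice with one warehouse and non-stationary arrivals.

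Two negative results, for catalogs at least exponentially large in $\kappa$, complete the answer. Assortments sampled directly from an optimal fluid solution can lose almost all of the profit. If random utility is weakened to the usual substitutability assumption, there are non-stationary instances with arbitrarily large $\kappa$ on which every policy of this kind loses at least 2%.

## 1 Introduction

A retailer with several warehouses must decide where to put its stock, what to show each customer, and where to ship each order from. Fadin, El Housni, and Topaloglu (2026), henceforth FET, formulate these three decisions as one problem, called PPF, and give asymptotically optimal policies for it. Their policies sample an assortment from a fluid solution. If some sampled products are unavailable, they withhold available products at random until each available product sells at exactly its planned rate. This correction depends on the current stock, and it sometimes shows the customer nothing.

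FET also test a simpler rule, which removes a product when its assigned warehouse has none left and changes nothing else. This rule, called RDWH, has the best average performance in their experiments, but it has no guarantee. We call a policy *filtered* if it fixes its assortments and warehouse assignments before the selling horizon and then only hides what has sold out. Our question is how close the best filtered policy comes to the best adaptive policy when inventories are deep and the catalog is arbitrarily large.

**Fundamental challenges.** If profit depends only on the product, extra demand is welcome and hiding is harmless. In PPF, a diverted customer may pay little for a unit that was meant for someone who pays much more. Safety stock makes each stock-out unlikely, but a large catalog will still have many. Their diverted demand can converge on one product, whose stock-out then diverts more. The usual Chernoff argument is therefore circular, because the demand for each product depends on the stock-outs that we want to bound. A union bound breaks the circle only when inventories exceed the logarithm of the catalog size.

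### 1.1 Our Contributions

With $n$ products, $L$ warehouses, minimum capacity $K^{\min}$, and minimum supply $C_{\min}$, define the *depth* of an instance as
$$\kappa=\min\{K^{\min}/n,\;C_{\min}/L\}.$$
Table 1 summarizes our results.

**Table 1.** Worst-case fraction of the optimal profit lost on instances of integer depth $\kappa$.

| Choice model | Policy | Loss | Theorem |
|---|---|---|---|
| Random utility, or just multinomial logit (MNL) | Best filtered policy | $(1+o(1))\sqrt{2\ln\kappa/\kappa}$ | 4.1, 4.2 |
| MNL | Filtered fluid plan, at any scale | Arbitrarily close to $1$ | 5.1 |
| Weakly substitutable | Best filtered policy | At least $0.02$ for large $\kappa$ | 5.2 |

The lower bounds in the first and third rows use non-stationary arrivals. The second row holds with stationary arrivals. The last two rows use at least exponentially many products in $\kappa$.

**Comparison to prior work.** With $m$ customer types and non-stationary arrivals, FET bound the loss of an adaptive policy by $2\sqrt{m/\kappa}$. Under random utility, our bound is smaller once $2\sqrt m>\sqrt{2\ln\kappa}+3$, although our policy reacts to much less. Removing $m$ is not the main difficulty. With FET's correction step, a one-product Chernoff bound already gives a loss of at most $(1+o(1))\sqrt{\ln\kappa/\kappa}$ (Proposition 4.3). Doing without the correction multiplies this rate by exactly $\sqrt2$.

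The closest work is Ma, Simchi-Levi, and Zhao (2021) on static assortment calendars. They consider both *static substitution*, where a customer who picks a sold-out item leaves, and *dynamic substitution*, which is our filter. For non-stationary demand they give a guarantee of $1/2$ and, in their Theorem 3, a guarantee of $1-O(\sqrt{\log b/b})$ in the smallest inventory $b$.

Under static substitution, the demand for an item does not depend on other stocks. Under dynamic substitution, their substitutability assumption cannot yield a guarantee that tends to one in $b$ alone. Indeed, the instance of Theorem 5.2 has one known customer per period, so it belongs to their model. Insofar as their theorem is read as covering this case uniformly in the number of items, Theorem 5.2 is a counterexample. Theorem 3.1 recovers the rate in our model, with a different calendar and under random utility.

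**Filtered policies for a fixed placement (Section 3).** Our main tool is a Chernoff bound that allows for cascades of stock-outs. Compute each product's demand as though every other product were missing independently with probability $q$. If the ordinary Chernoff bound for those demands, with a common exponent, is at most $q$, then every true stock-out probability is at most $q$. We then randomize the assortments so that this hypothetical demand is close to the planned demand.

**The exact rate for PPF (Section 4).** Adding safety stock gives the joint guarantee. The matching lower bound uses products that rarely sell out, but whose combined overflow makes the demand for another product unpredictable.

**When filtering fails (Section 5).** The unmodified fluid plan can fail completely. Under weak substitutability alone, we build an instance in which stock-out probabilities multiply along an acyclic network, and interrupting their growth costs a constant share of the profit.

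### 1.2 Related Literature

When revenue depends only on the product, Bai et al. (2025) and Fadin and Topaloglu (2026) show that dropping unavailable products never hurts. In that setting, Feldman, Huang, and Zhang (2026) obtain constant factors by filtering one fixed assortment per type. Stocking under dynamic substitution goes back to Mahajan and van Ryzin (2001); see Sun, Udwani, and Shen (2024) for recent approximation algorithms.

FET's correction is the sub-assortment sampling of Feng, Niazadeh, and Saberi (2024). Kang, Liu, and Udwani (2025) also preserve marginal purchase probabilities in order to avoid a union bound over the assortment. We use a simulated, offline version of the idea of Feng et al., in which a product is withdrawn once it has met its quota.

For a single item, static policies lose on the order of $\sqrt{\log b/b}$; see Hajiaghayi, Kleinberg, and Sandholm (2007) and Jiang, Ma, and Zhang (2023). The new content of our lower bound is therefore its constant. The multiscale order in Section 5 adapts the acyclic graphs of Charikar, Makarychev, and Makarychev (2007), which were also used by Guruswami, Manokaran, and Raghavendra (2008).

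### 1.3 Outline

Section 2 defines the model. Section 3 treats a fixed placement, Section 4 determines the rate for the joint problem, and Section 5 proves the two negative results. Section 6 concludes. Three technical lemmas are proved in the appendices.

## 2 Problem Formulation

There are products $i\in\mathcal N$, warehouses $\ell\in\mathcal L$, customer types $j\in\mathcal M$, and periods $t=1,\dots,T$. At most one customer arrives in a period. She has type $j$ with probability $\lambda_{jt}$, and arrivals and preferences are independent across periods. Let $\tau_j=\sum_t\lambda_{jt}$, which we assume is positive.

A *pair* $a=(i,\ell)$ consists of a product and a warehouse. Selling a unit of $a$ to type $j$ earns $r_{aj}$, which may be negative. A *placement* is a nonnegative integer vector $c$ with
$$\sum_i c_{(i,\ell)}\le K^\ell\quad\forall\ell,\qquad \sum_\ell c_{(i,\ell)}\le C_i\quad\forall i. \tag{1}$$
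Only products in stock may be displayed, and every order must be fulfilled. Let $\mathrm{OPT}$ be the largest expected profit over all placements and adaptive policies. We assume $1\le\kappa<\infty$.

A type-$j$ customer who sees $S\subseteq\mathcal N$ buys $i\in S$ with probability $\phi_{ij}(S)$. We consider three nested classes of choice models.

- The model is *weakly substitutable* if $\phi_{ij}(S')\ge\phi_{ij}(S)$ whenever $i\in S'\subseteq S$. This is FET's standing assumption.
- It is a *random utility model* if each customer draws a strict ranking of the products and the no-purchase option from a type-dependent distribution, and takes her best displayed option.
- It is an *MNL model* if $\phi_{ij}(S)=v_{ij}/(1+\sum_{k\in S}v_{kj})$ for weights $v_{ij}\ge0$.

A *menu* $R$ is a set of pairs with at most one pair per product. For $a=(i,\ell)\in R$, let $\phi_{aj}(R)$ be the probability that type $j$ buys $i$ when shown the products of $R$. Set $\phi_{aj}(R)=0$ for $a\notin R$. A *calendar* specifies a menu $R_{jt}$ for every type and period.

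A *filtered policy* chooses a placement and a calendar, possibly at random, before the horizon starts. A type-$j$ customer in period $t$ sees the pairs of $R_{jt}$ that are still in stock, and her order ships from the warehouse of the chosen pair. Let $\mathrm{FIL}$ be the largest expected profit of a filtered policy. By averaging, a deterministic placement and calendar attain it.

For running times, we assume that choice probabilities can be evaluated and, as in FET, that single-customer assortment problems can be solved in polynomial time. Real arithmetic and uniform random draws have unit cost, and running times may be polynomial in $T$.

## 3 Filtered Policies for a Fixed Placement

Fix a nonzero placement $c$, and let $c_{\min}$ be its smallest positive entry. The fluid bound $\mathrm{LP}(c)$ is defined below.

**Theorem 3.1 (Guarantee for a Fixed Placement).** *Under a random utility model, we can draw in polynomial time a calendar whose filtered policy has expected profit at least*
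$$\Big(1-\frac{\sqrt{2\ln c_{\min}}+3}{\sqrt{c_{\min}}}\Big)\mathrm{LP}(c).$$

### 3.1 Fluid Approximation

Let $\mathrm{LP}(c)$ be the maximum of $\sum_{a,j}r_{aj}y_{aj}$ over $w,y\ge0$ subject to
$$y_a:=\sum_j y_{aj}\le c_a,\qquad \sum_\ell y_{(i,\ell)j}\le d_{ij}:=\sum_S\phi_{ij}(S)w_j(S),\qquad \sum_S w_j(S)=\tau_j. \tag{2}$$
This is FET's program, with their virtual warehouse written as slack in the second constraint. Let $\mathrm{LP}^*$ be the maximum of $\mathrm{LP}(c)$ over real $c\ge0$ satisfying (1).

The expected offers and sales of any policy satisfy (2). Hence no policy earns more than $\mathrm{LP}(c)$ from $c$, and $\mathrm{OPT}\le\mathrm{LP}^*$. Both programs are solvable in polynomial time (FET, Sections 3.1 and 4.1). In an optimal solution, $y_{aj}>0$ implies $r_{aj}\ge0$.

Given $(w,y)$, the *fluid plan at scale* $\alpha\in[0,1]$ draws a menu $R$ for type $j$ as follows. With probability $1-\alpha$, take $S=\varnothing$. Otherwise draw $S$ with probability $w_j(S)/\tau_j$. Assign each $i\in S$ independently to warehouse $\ell$ with probability $y_{(i,\ell)j}/d_{ij}$, where $0/0=0$, and discard it with the remaining probability. Then, for $a=(i,\ell)$,
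$$\mathbb E\big[\phi_{ij}(S)\mathbf 1(a\in R)\big]=\alpha y_{aj}/\tau_j. \tag{3}$$

### 3.2 The Smoothed Filtered Policy

We want a few additional missing products to have little effect on the demand for any product. We achieve this by withholding products at a rate that is itself random.

Fix $\eta\in(0,1)$ and put $k=(1-\eta)/\eta$. To *thin* a menu, draw one number $\rho$ with density $k\rho^{k-1}$ on $(0,1)$, and then keep each pair independently with probability $\rho$. Note that $\mathbb E\rho=1-\eta$.

Thinning diverts demand too. We compensate in an offline rehearsal that withdraws each pair once it has met its sales quota.

---

**Policy 1: Smoothed Filtered Policy**

- **Input:** A solution $(w,y)$, a scale $\alpha$, and a thinning parameter $\eta$.
- **Planning:** Do the following independently for each type $j$ and period $t$.
  1. Draw $(S,R_1)$ from the fluid plan at scale $\alpha$. Give each $a=(i,\ell)\in R_1$ a counter, initially zero, and the quota $T\phi_{ij}(S)$.
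  2. For $s=1,\dots,T$, thin $R_s$ with fresh randomness to get $\tilde R_s$. Add $\phi_{aj}(\tilde R_s)$ to the counter of each $a$. Let $R_{s+1}$ consist of the pairs of $R_s$ whose counters are strictly below their quotas.
  3. Set $R_{jt}=\tilde R_s$ for a uniformly random $s\in\{1,\dots,T\}$.
- **Execution:** Display the pairs of $R_{jt}$ that are in stock.

---

The distribution of $R_{jt}$ does not depend on $t$. It uses the arrival probabilities only through the totals $\tau_j$.

### 3.3 Proof of Theorem 3.1

#### 3.3.1 Preliminary Lemmas

Assume a random utility model throughout this subsection, and rank pairs by their products. Given a menu $R$, let $h_a$ be the number of pairs in $R$ that the customer prefers to $a$. For $q\in(0,1)$, define
$$\phi^q_{aj}(R)=\mathbb E\big[\mathbf 1(a\in R\text{ and $a$ is preferred to no purchase})\,q^{h_a}\big],$$
where the expectation is over the ranking of a type-$j$ customer. This is her probability of buying $a$ if each other pair is missing independently with probability $q$.

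**Lemma 3.2 (Stock-Out Bound).** *Fix a placement $c$. Suppose that the menus are independent across periods and use only pairs in a set $\mathcal A$. Put $\mu_a=\sum_{t,j}\lambda_{jt}\,\mathbb E\,\phi^q_{aj}(R_{jt})$. If some $\theta>0$ satisfies*
$$\theta c_a\ge(e^\theta-1)\mu_a+\ln(1/q)\qquad\forall a\in\mathcal A, \tag{4}$$
*then, for every $D\subseteq\mathcal A$, the filtered policy sells out all pairs of $D$ with probability at most $q^{|D|}$.*

*Proof.* For $W\subseteq\mathcal A$, let $X_t(W)$ be the number of units of pairs in $W$ sold during the first $t$ periods. Define
$$B_t(W)=\exp\Big((e^\theta-1)\sum_{a\in W}\sum_{s\le t}\sum_j\lambda_{js}\,\mathbb E\,\phi^q_{aj}(R_{js})\Big).$$
We prove by induction on $t$, for all $W$ simultaneously, that
$$\mathbb E\,e^{\theta X_t(W)}\le B_t(W). \tag{5}$$
The case $t=0$ is immediate.

Suppose that (5) holds at $t$. Let $O_t(D)$ be the event that every pair of $D$ is sold out after period $t$. On this event, $X_t(D)=\sum_{a\in D}c_a$. Thus, for disjoint $W$ and $D$,
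$$\mathbb E\big[e^{\theta X_t(W)}\mathbf 1(O_t(D))\big]\le e^{-\theta\sum_{a\in D}c_a}B_t(W\cup D)\le q^{|D|}B_t(W). \tag{6}$$
The last step uses $B_t(W\cup D)=B_t(W)B_t(D)$ and (4).

Now condition on the arrival, ranking, and menu of period $t+1$, which are independent of the past. Let $F$ be the event that a customer arrives and prefers some pair of $W$ on her menu to no purchase. On $F$, let $a^*$ be her favorite such pair, and let $D$ be the set of pairs on her menu that she prefers to $a^*$. Then $D\cap W=\varnothing$.

She can buy from $W$ only if $F$ and $O_t(D)$ both occur. Therefore
$$e^{\theta X_{t+1}(W)}\le e^{\theta X_t(W)}\big(1+(e^\theta-1)\mathbf 1(F)\mathbf 1(O_t(D))\big).$$
Apply (5) and (6) under the conditioning, and then average, to get
$$\mathbb E\,e^{\theta X_{t+1}(W)}\le B_t(W)\big(1+(e^\theta-1)\,\mathbb E[\mathbf 1(F)q^{|D|}]\big).$$
Since $|D|=h_{a^*}$, we have
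$$\mathbb E[\mathbf 1(F)q^{|D|}]\le\sum_{a\in W}\sum_j\lambda_{j,t+1}\,\mathbb E\,\phi^q_{aj}(R_{j,t+1}).$$
The inequality $1+x\le e^x$ now gives (5) at $t+1$. The lemma is (6) with $t=T$ and $W=\varnothing$. ∎

The next two lemmas are proved in Appendix A.

**Lemma 3.3 (Thinning).** *If $\tilde R$ is obtained by thinning a fixed menu and $q=\eta^2$, then $\mathbb E\,\phi^q_{aj}(\tilde R)\le\mathbb E\,\phi_{aj}(\tilde R)/(1-\eta)$ for all $a$ and $j$.*

**Lemma 3.4 (Rehearsal).** *Under Policy 1,*
$$(1-\eta)\frac{\alpha y_{aj}}{\tau_j}\le\mathbb E\,\phi_{aj}(R_{jt})\le\frac{\alpha y_{aj}}{\tau_j}+\frac1T.$$

#### 3.3.2 Concluding the Proof of Theorem 3.1

For a number $\kappa\ge25$, set
$$\theta=\sqrt{\frac{2\ln\kappa}{\kappa}},\qquad \eta=\frac1{\sqrt\kappa},\qquad \delta=\frac\theta2+\frac3\kappa,\qquad \beta=\frac{e^\theta-1}{\theta(1-\eta)},\qquad \alpha=\frac{1-\delta}{\beta}. \tag{7}$$
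We have $\theta\le0.51$, $\eta\le0.2$, and $\theta/(e^\theta-1)\ge1-\theta/2$. Hence $1\le\beta\le2$, and both $\delta$ and $\alpha$ lie in $(0,1)$.

**Lemma 3.5 (Profit).** *Let $(w,y)$ satisfy the last two constraints of (2), with $r_{aj}\ge0$ whenever $y_{aj}>0$. Suppose that*
$$c_a\ge(1-\delta)y_a+\delta\kappa-1\qquad\text{whenever }y_a>0. \tag{8}$$
*Then Policy 1 with parameters (7) has expected profit at least $(1-\theta-3/\sqrt\kappa)\sum_{a,j}r_{aj}y_{aj}$.*

*Proof.* Take $q=\eta^2=1/\kappa$ and $\mathcal A=\{a:y_a>0\}$. Apply Lemma 3.3 conditionally on $s$ and $R_s$, and then apply Lemma 3.4. Since $\sum_j\tau_j\le T$, we obtain $\mu_a\le(\alpha y_a+1)/(1-\eta)$. Thus, for $a\in\mathcal A$,
$$(e^\theta-1)\mu_a\le\theta\beta(\alpha y_a+1)\le\theta\big((1-\delta)y_a+2\big)\le\theta c_a-\frac{\theta^2\kappa}{2}=\theta c_a-\ln\kappa.$$
By Lemma 3.2, each pair of $\mathcal A$ is in stock at the start of any given period with probability at least $1-\eta^2$.

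A customer buys $a$ whenever it is in stock and is her choice from the full menu. These two events are independent. By Lemma 3.4, the expected sales of $a$ to type $j$ are therefore at least $\alpha(1-\eta)(1-\eta^2)y_{aj}$. No listed pair has negative profit, so additional sales cannot hurt. Finally,
$$\alpha(1-\eta)(1-\eta^2)\ge(1-\delta)\Big(1-\frac\theta2\Big)(1-\eta)^2(1-\eta^2)\ge1-\theta-\frac2{\sqrt\kappa}-\frac4\kappa,$$
and $4/\kappa\le1/\sqrt\kappa$. ∎

If $c_{\min}<25$, the factor in Theorem 3.1 is negative and empty menus suffice. Otherwise, use $c_{\min}$ as the number $\kappa$ in (7), together with an optimal solution of $\mathrm{LP}(c)$. Whenever $y_a>0$, we have $c_a\ge y_a$ and $c_a\ge c_{\min}$, which imply (8). Lemma 3.5 proves the theorem. ∎

## 4 The Exact Rate for PPF Under a Random Utility Model

We now choose the placement too. From here on, $\kappa$ is the depth of the instance.

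**Theorem 4.1 (Joint Guarantee).** *Under a random utility model, we can compute in polynomial time a randomized filtered policy with expected profit at least*
$$\Big(1-\frac{\sqrt{2\ln\kappa}+3}{\sqrt\kappa}\Big)\mathrm{LP}^*.$$

**Theorem 4.2 (Matching Limit).** *For every $b\in(0,1)$ and every sufficiently large integer $\kappa$, there is an MNL instance of depth $\kappa$, with one warehouse and non-stationary arrivals, such that*
$$\mathrm{FIL}\le\Big(1-b\sqrt{\frac{2\ln\kappa}{\kappa}}\Big)\mathrm{OPT}.$$

Theorem 4.2 places no computational restriction on the policy, and it allows the calendar to vary with time.

### 4.1 Proof of Theorem 4.1

As before, we may assume $\kappa\ge25$. Let $(c^*,w,y)$ attain $\mathrm{LP}^*$. Following FET, we scale the fluid placement and add a common safety stock:
$$c_a=\lfloor(1-\delta)c^*_a+\delta\kappa\rfloor. \tag{9}$$
Both $c^*$ and the vector with all entries equal to $\kappa$ satisfy (1), so $c$ does too. Since $c^*_a\ge y_a$, condition (8) holds, and Lemma 3.5 applies. ∎

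### 4.2 Proof of Theorem 4.2

**The instance.** Fix $b'\in(b,1)$ and put $\nu=(1-b'^2)/3$. Define
$$\epsilon=\sqrt{\frac{2\ln\kappa}{\kappa}},\qquad \omega=\frac1{\ln\kappa},\qquad u=\lceil\sqrt\kappa\rceil,\qquad N=\lceil\kappa^{1-\nu}\rceil,\qquad A=\frac{Nu}{\kappa}-2.$$
Then $A=(1+o(1))\kappa^{1/2-\nu}\to\infty$. There are $N$ *ordinary* products and one *hub* product. Each has supply $\kappa$, and the warehouse holds $(N+1)\kappa$ units. One customer of a known type arrives in each period. There are three phases, and all unspecified weights are zero.

1. Each ordinary product $i$ has $\kappa^2$ customers with weight $1/(\kappa-1)$ on $i$. Each buys with probability $1/\kappa$ if shown $i$, for a profit of $1/(N\kappa)$.
2. Each ordinary product $i$ has $u$ customers with weight $A$ on $i$ and weight $1$ on the hub. The profit is $\omega/(A\kappa)$ on $i$ and $\omega/\kappa$ on the hub.
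3. A final customer has weight $1$ on the hub, with profit $2\omega$.

For any policy, define $g_1,\dots,g_4$ through its expected sales:

| Phase 1 | Phase 2, ordinary | Phase 2, hub | Phase 3 |
|---|---|---|---|
| $(1-g_1)N\kappa$ | $(1-g_2)A\kappa$ | $(1-g_3)\kappa$ | $(1-g_4)/2$ |

The numbers $g_1,g_3,g_4$ are nonnegative. The expected profit is $1+3\omega-\Delta$, where $\Delta=g_1+\omega(g_2+g_3+g_4)$.

An adaptive policy can stock everything, reserve $u$ units of each ordinary product for Phase 2, and reserve one hub unit for Phase 3. Subject to these reservations, it displays everything. A binomial variable $Z$ with mean $\kappa$ satisfies $\mathbb E\min\{Z,\kappa-s\}\ge\kappa-s-\sqrt\kappa$ for $s\ge0$. Hence this policy has $g_1,g_3=O(\kappa^{-1/2})$, $g_2\le0$, and $g_4=0$. It follows that
$$\mathrm{OPT}\ge1+3\omega-O(\kappa^{-1/2}).$$

Suppose, for a contradiction, that along a sequence $\kappa\to\infty$ a deterministic filtered policy earns more than $(1-b\epsilon)\mathrm{OPT}$. Then $\Delta\le(b+o(1))\epsilon$. Put $\xi=\epsilon/\omega=\kappa^{-1/2+o(1)}$.

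**Step 1: The hub is on almost every Phase 2 menu.** For a Phase 2 customer, consider her probability of buying the ordinary product plus twice her probability of buying the hub. This sum equals $1$ when the hub is displayed, and it is at most $1-1/(A+1)$ otherwise. If $H$ of these customers have menus without the hub, then
$$(1-g_2)A\kappa+2(1-g_3)\kappa\le Nu-\frac H{A+1}.$$
Since $Nu=(A+2)\kappa$, this gives $Ag_2+2g_3\ge H/(Nu)$. For $A\ge4$, we deduce
$$\Delta\ge g_1+\omega\Big(\frac{g_3}2+g_4+\frac H{ANu}\Big).$$
Consequently, for large $\kappa$,
$$g_1\le(b+o(1))\epsilon,\qquad g_3\le2\xi,\qquad g_4\le\xi,\qquad \frac H{Nu}\le A\xi=o(1). \tag{10}$$

**Step 2: The demand for the hub is concentrated.** Run the same calendar on the same customers with unlimited hub stock. Let $D_i\in[0,u]$ be the hub sales to the Phase 2 customers of product $i$ in this run. The $D_i$ are independent. Put $D=\sum_iD_i$.

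The two runs agree until the hub sells out. The true Phase 2 hub sales are therefore the minimum of $D$ and the hub's stock, which is at most $\kappa$. Hence $\mathbb E(\kappa-D)^+\le g_3\kappa$ and $\mathbb P(D\ge\kappa)\le g_4$. By (10) and Markov's inequality,
$$\mathbb P(\kappa-8\xi\kappa\le D<\kappa)\ge\tfrac34-\xi. \tag{11}$$
We also have $\mathbb ED\le2\kappa$. Otherwise, Chebyshev's inequality and $\mathrm{Var}\,D\le u\,\mathbb ED$ would give $\mathbb P(D<\kappa)\le2u/\kappa$, contrary to (11).

**Step 3: The demand for the hub cannot be concentrated.** Let $M_i\le\kappa^2$ count the Phase 1 customers of $i$ whose menus list $i$. The average of $1-M_i/\kappa^2$ over $i$ is at most $g_1$. Call $i$ *typical* if

- $M_i\ge(1-b'\epsilon)\kappa^2$;
- at least $u/2$ of its Phase 2 menus list the hub; and
- $\mathbb ED_i\le u/8$.

By Markov's inequality, these conditions fail for fractions of at most $b/b'+o(1)$, $2H/(Nu)$, and $16/(A+2)$ of the ordinary products. So $\Omega(N)$ products are typical.

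Slud (1977) proves that if $Z$ is binomial with parameters $M$ and $p\le1/4$, and $k$ is an integer with $Mp\le k\le M$, then
$$\mathbb P(Z\ge k)\ge1-\Phi\Big(\frac{k-Mp}{\sqrt{Mp(1-p)}}\Big),$$
where $\Phi$ is the standard normal distribution function. Take $M=M_i$, $p=1/\kappa$, and $k=\kappa$. A typical product then sells out in Phase 1 with probability at least
$$1-\Phi\big((b'+o(1))\sqrt{2\ln\kappa}\big)=\kappa^{-b'^2-o(1)}.$$
Given this event, the mean of $D_i$ is at least $u/4$. Therefore $\mathrm{Var}\,D_i\ge\kappa^{-b'^2-o(1)}(u/8)^2$. Sum over typical products and use $1-\nu-b'^2=2\nu$. The standard deviation of $D$ satisfies $\sigma\ge u\kappa^{\nu-o(1)}$.

By the Berry–Esseen theorem, the distribution function of $(D-\mathbb ED)/\sigma$ differs from $\Phi$ by at most $\sum_i\mathbb E|D_i-\mathbb ED_i|^3/\sigma^3\le u/\sigma$. The probability in (11) is thus at most $(8\xi\kappa+2u)/\sigma=o(1)$, a contradiction. ∎

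### 4.3 Comparison with the Ordinary Chernoff Argument

The following standard calculation gives the two baselines used in the introduction.

**Proposition 4.3.** *Consider a weakly substitutable model and a solution $(c^*,w,y)$ attaining $\mathrm{LP}^*$. Let $q\in(0,1)$ and $\theta=\sqrt{2\ln(1/q)/\kappa}$. There are a placement and a scale $\alpha$ for which:*

1. *FET's adaptive Policy 1-IA, run on the scaled solution, earns at least $(1-\theta-1/\kappa-q)\mathrm{LP}^*$.*
2. *If the second constraint of (2) holds with equality for all $i,j$, the filtered fluid plan earns at least $(1-\theta-1/\kappa-nLq)\mathrm{LP}^*$.*

*Proof.* We may assume $\theta+1/\kappa<1$. Use (9) with $\delta=\theta/2+1/\kappa$, and take $\alpha=(1-\delta)\theta/(e^\theta-1)\ge1-\theta-1/\kappa$.

If every customer saw her full sampled assortment, the number of requests for $a$ would be a sum of independent Bernoulli variables with total mean $\alpha y_a$. It would reach $c_a$ with probability at most $\exp((e^\theta-1)\alpha y_a-\theta c_a)\le q$. Policy 1-IA has the same expected profit as serving these requests while stock lasts (FET, Theorem 6.2). This proves the first part.

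Under the condition of the second part, the filtered plan generates the same requests until the first stock-out. At the start of any period, nothing is sold out with probability at least $1-nLq$. All listed profits are nonnegative, so the second part follows. ∎

With $q=\kappa^{-1/2}$, the first part bounds the loss by $(1+o(1))\sqrt{\ln\kappa/\kappa}$. With $q=1/(nL\kappa)$, the loss in the second part vanishes when $\kappa/\ln(2nL)\to\infty$.

## 5 When Filtering Fails

The first result shows that Policy 1 cannot be replaced by the fluid plan. The second shows that random utility cannot be replaced by weak substitutability.

**Theorem 5.1 (Failure of the Fluid Plan).** *For all integers $\kappa,N\ge1$, there is an MNL instance of depth $\kappa$, with $N+1$ products, one warehouse, and stationary arrivals, that has the following property. For every placement, every solution attaining $\mathrm{LP}^*$, and every scale $\alpha$, the filtered fluid plan earns at most $68N^{-1/(2\kappa)}\,\mathrm{OPT}$.*

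The ratio tends to zero whenever $\kappa=o(\log N)$. The logarithmic depth required by the union bound is therefore of the right order for the fluid plan.

**Theorem 5.2 (Failure Under Weak Substitutability).** *For every sufficiently large integer $\kappa$, there is a weakly substitutable instance of depth $\kappa$, with one warehouse and non-stationary arrivals, such that $\mathrm{FIL}\le0.98\,\mathrm{OPT}$. The choices of each type involve at most three products.*

### 5.1 Proof of Theorem 5.1

Take products $1,\dots,N$ and a hub, and let $n=N+1$. Each supply is $\kappa$, and the capacity is $n\kappa$. There are $T=n\kappa$ periods, and each of the types $0,\dots,N$ arrives with probability $1/n$.

Type $0$ has weight $1$ on the hub and yields profit $1$. Type $j\ge1$ has weight $2N$ on product $j$ and weight $1$ on the hub, and yields profit $1/n^2$ on either. All other weights are zero.

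Offering each type all its products of positive weight generates expected demand of at most $\kappa$ per product. Omitting any such product strictly lowers that type's profit. Thus every optimal fluid solution offers all these products and serves all the demand.

Showing the hub only to type $0$ earns $\mathbb E\min\{Z,\kappa\}$, where $Z$ is binomial with mean $\kappa/2$. Since $(Z-\kappa)^+\le(Z-\kappa/2)^2/(2\kappa)$, we have $\mathrm{OPT}\ge\kappa/2-1/4\ge\kappa/4$.

Now consider the fluid plan. Ignore the customers who get an empty menu because of the scaling. Extend the remaining customers to an infinite independent sequence, which can only increase sales. Embed this sequence in continuous time, so that the types arrive as independent Poisson processes of rate $1$. If the hub sells out at time $\sigma$, the expected sales to type $0$ are $\mathbb E\sigma/2$.

A customer of type $j\ge1$ ranks $j$ first and the hub second with probability $\frac{2N}{2N+2}\cdot\frac12\ge\frac14$. After $2\kappa$ such customers of one type, the hub is sold out.

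Put $x=2N^{-1/(2\kappa)}$. The theorem is trivial if $x>1$, so assume $x\le1$. An interval of length $4x$ contains such a customer of type $j$ with probability at least $1-e^{-x}\ge x/2$. In a block of $2\kappa$ consecutive intervals, every interval contains one with probability at least $(x/2)^{2\kappa}=1/N$. This happens for some $j$ with probability at least $1/2$, independently across blocks. Hence $\mathbb E\sigma\le16\kappa x$.

Type $0$ therefore contributes at most $16\kappa N^{-1/(2\kappa)}$. The other types contribute at most $T/n^2\le\kappa N^{-1/(2\kappa)}$. Dividing by $\kappa/4$ proves the theorem. ∎

This instance also defeats RDWH. Its rounding step rounds each stock up here, so the fluid solution that it then uses still attains $\mathrm{LP}^*$.

### 5.2 Proof of Theorem 5.2

We give each product two earlier *parents*, and its demand doubles if either parent is missing. A nearly optimal calendar will make a product's stock-out probability at least about the sum of its parents' probabilities. We arrange that products and their parents are almost statistically interchangeable, so that this cannot hold for nearly all products. The arrangement comes from the following lemma, proved in Appendix B.

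**Lemma 5.3 (An Almost Reversible Order).** *For every integer $H\ge1$ and every $\xi>0$, there are a finite totally ordered set $\mathcal V$ and a random pair $(U,V)\in\mathcal V^2$ with the following properties. The element $V$ is uniform, and $\mathbb P(U\ge V)\le\xi$. Moreover,*
$$\big|\mathbb E[\nu_U^\top Q\,\nu_V]\big|\le\xi$$
*for all probability vectors $(\nu_v)_{v\in\mathcal V}$ in $\mathbb R^H$ and all antisymmetric matrices $Q\in[-1,1]^{H\times H}$.*

**Products.** Let $q=4^{-\kappa}$ and $\xi=1/\kappa$. Let $\mathcal G$ be the grid of numbers $q(1+\xi)^h\le2$ with $h=0,1,\dots$. Apply Lemma 5.3 with $H=|\mathcal G|$, and call the elements of $\mathcal V$ *positions*.

There is one base product $\ast$. For each position $v$, in increasing order, we define a random product $I_v$.

- To draw a *random parent for $v$*, draw $U$ from its conditional law given $V=v$. Return a fresh copy of $I_U$ if $U<v$, and return $\ast$ otherwise.
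- The product $I_v$ is the tuple $(v,\text{tag},k_1,k_2)$. The tag is uniform on a set of size $\kappa4^{|\mathcal V|}$, and $k_1,k_2$ are random parents for $v$. These three draws are independent.

Let $\pi_i=\mathbb P(I_V=i)$. The catalog consists of $\ast$ and the finitely many tuples with $\pi_i>0$. Since $V$ is uniform, it contains all parents. Each product has supply $\kappa$, and the warehouse holds $n\kappa$ units.

The *ancestors* of a product are the product itself, its parents, their parents, and so on, excluding $\ast$. Drawing a random parent uses at most $2^{|\mathcal V|}$ tags. Two independent random parents can share an ancestor only if they draw a common tag, which has probability at most $\xi$.

**Customers.** Each product $i\ne\ast$ has its own type and its own *window* of $4\kappa$ consecutive periods. That type arrives in every period of the window. Windows are ordered by position, so the windows of parents come first.

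Put $\zeta=1/(2\kappa T)$. If $i$ is displayed, type $i$ buys it with probability $1/4$ when both parents are displayed, and with probability $1/2$ otherwise. The profit is $\pi_i/\kappa$. She buys each displayed parent with probability $\zeta$, or $2\zeta$ if the two parents coincide, for a profit of $\pi_i/(4\kappa\zeta)$. She buys nothing else. This model is weakly substitutable.

**An adaptive policy.** Stock everything. In window $i$, display the parents whenever they are in stock, and display $i$ while at least two units remain. The expected sales of $i$ in its window are at least $\kappa-1-\sqrt\kappa$.

At the start of any period, with probability at least $1-2\zeta T=1-1/\kappa$, nobody has yet bought a product as a parent. In that case every product is in stock. Window $i$ thus earns at least $(3-o(1))\pi_i$, uniformly in $i$, and
$$\mathrm{OPT}\ge3-o(1). \tag{12}$$

**Step 1: The loss in each window.** Fix a deterministic filtered policy. Consider an auxiliary run in which purchases of parents consume no stock.

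Couple the two runs with one uniform variable per period. The customer in window $i$ buys $i$ if it is displayed and this variable is at most the applicable probability, $1/4$ or $1/2$. Parent purchases use the top $2\zeta$ of the unit interval. Lower stocks of the parents can only raise the applicable probability. By induction on time, every true stock is therefore at most its auxiliary counterpart.

Let $p_i$ be the probability that product $i$ has no stock at the end of the auxiliary run. In that run, the stock of $i$ changes only during its own window, and it depends only on the uniform variables in the windows of its ancestors. The stock of $\ast$ never changes.

Write the true expected profit of window $i$ as $(3-g_i)\pi_i$. Let $x_i$ be the fraction of its menus that list $i$, and let $k_1,k_2$ be the parents of $i$. Then
$$g_i\ge1-x_i\qquad\text{and}\qquad g_i\ge p_{k_1}+p_{k_2}. \tag{13}$$
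For the first inequality, measure profit in units of $\pi_i/(4\kappa)$. A period yields an expected profit of at most $3$ if $i$ is displayed, and at most $2$ otherwise. For the second, sales of $i$ yield at most $\pi_i$ in total. Parent $k$ is in stock with probability at most $1-p_k$ in each period, so the parents yield at most $(2-p_{k_1}-p_{k_2})\pi_i$.

**Step 2: Stock-out probabilities add.** Put $z_i=p_i+q\in[q,2]$. Suppose that the parents of $i$ share no ancestor and that $g_i\le0.45$.

The parents sell out independently in the auxiliary run. By (13), the probability that at least one of them is sold out is
$$P=p_{k_1}+p_{k_2}-p_{k_1}p_{k_2}\ge(1-g_i/4)(p_{k_1}+p_{k_2}).$$
Also by (13), at least $2.2\kappa$ menus in the window list $i$. If a parent is sold out, then $i$ sells out with probability at least $1-\gamma$, where
$$\gamma=\mathbb P\big(\mathrm{Bin}(\lceil2.2\kappa\rceil,1/2)<\kappa\big)=o(1).$$
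Otherwise, $i$ still sells out with probability at least $4^{-\kappa}=q$. Thus $p_i\ge q+(1-\gamma-q)P$, and so
$$z_i\ge(1-\chi)(z_{k_1}+z_{k_2}),\qquad\text{where }\chi=g_i/4+\gamma+q.$$
For $s,z>0$ and $\chi\in[0,1)$, we have $\frac z{(1-\chi)s+z}\le\frac z{s+z}+\chi$. Hence, for every $z>0$,
$$\frac z{z_i+z}\le\frac z{z_{k_1}+z_{k_2}+z}+\frac{g_i}{0.45}+\gamma+q. \tag{14}$$
If $g_i>0.45$, the right side exceeds $1$. So (14) holds for every product whose parents share no ancestor.

**Step 3: Products and parents are interchangeable.** Draw $V$, a tag, and three independent random parents $k_1,k_2,k_3$ for $V$. The product $I=(V,\text{tag},k_1,k_2)$ has law $\pi$. By symmetry,
$$\mathbb E\frac{z_{k_3}}{z_{k_1}+z_{k_2}+z_{k_3}}=\frac13.$$
The parents $k_1,k_2$ share an ancestor with probability at most $\xi$. Taking $z=z_{k_3}$ in (14) therefore gives
$$\mathbb E\frac{z_{k_3}}{z_I+z_{k_3}}\le\frac13+\frac{\mathbb Eg_I}{0.45}+o(1). \tag{15}$$

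We now bound the same expectation from below. Let $U$ be the position drawn for $k_3$. Let $k'=k_3$ if $U<V$, and otherwise let $k'$ be a fresh copy of $I_U$. Then $\mathbb P(k'\ne k_3)\le\xi$. Given $(U,V)$, the products $k'$ and $I$ are independent, with the laws of $I_U$ and $I_V$.

Write
$$\frac{z'}{z+z'}=\frac12+\frac12Q(z',z),\qquad Q(z',z)=\tanh\Big(\frac12\ln\frac{z'}z\Big).$$
The function $Q$ is antisymmetric and bounded by $1$ in absolute value. Rounding both arguments down to $\mathcal G$ changes it by at most $\xi/2$. Apply Lemma 5.3, with $\nu_v$ the law of the rounded value of $z_{I_v}$, to get
$$\mathbb E\frac{z_{k_3}}{z_I+z_{k_3}}\ge\frac12-2\xi. \tag{16}$$

Inequalities (15) and (16) give $\sum_i\pi_ig_i\ge0.075-o(1)$. The error terms depend only on $\kappa$, so $\mathrm{FIL}\le2.925+o(1)$. With (12), this yields $\mathrm{FIL}/\mathrm{OPT}\le0.975+o(1)$. ∎

## 6 Conclusion

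Under random utility, hiding sold-out products is enough for asymptotic optimality in PPF, however large the catalog, provided that the assortments are suitably randomized in advance. The worst-case loss over independent, possibly non-stationary arrivals is $(1+o(1))\sqrt{2\ln\kappa/\kappa}$. Weak substitutability suffices for the adaptive policies of FET, but it does not suffice for filtered policies.

Two questions remain. The model in Theorem 5.2 lets the total purchase probability rise when a product is removed. We do not know whether forbidding this, without assuming random utility, restores a vanishing loss. We also have not determined the worst-case limiting loss under weak substitutability, for which $0.02$ is only a lower bound.

## Appendix A: Proofs of Lemmas 3.3 and 3.4

### A.1 Proof of Lemma 3.3

Condition on the customer's ranking. Both sides vanish unless $a$ is on the original menu and is preferred to no purchase. Suppose that it is, and that she prefers $h$ pairs of the original menu to $a$.

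The contribution to $\mathbb E\,\phi_{aj}(\tilde R)$ is $\int_0^1k\rho^k(1-\rho)^h\,d\rho$. By the substitution $x=(1-q)\rho$, the contribution to $\mathbb E\,\phi^q_{aj}(\tilde R)$ is
$$\int_0^1k\rho^k\big(1-(1-q)\rho\big)^h\,d\rho=(1-q)^{-(k+1)}\int_0^{1-q}kx^k(1-x)^h\,dx.$$
Since $k+1=1/\eta$, Bernoulli's inequality gives $(1-q)^{k+1}=(1-\eta^2)^{1/\eta}\ge1-\eta$. Extend the last integral to $[0,1]$ and average over rankings. ∎

### A.2 Proof of Lemma 3.4

Condition on $(S,R_1)$, fix $a=(i,\ell)\in R_1$, and write $f=\phi_{ij}(S)$. Let $Y$ be the final value of the counter of $a$. Since the output round is uniform, the conditional expectation of $\phi_{aj}(R_{jt})$ is $\mathbb EY/T$.

Each increment is at most $1$, and increments stop once the quota is reached. Hence $Y\le Tf+1$.

For the lower bound, toss the thinning coin of $a$ in all $T$ rounds, even after $a$ has been withdrawn. Let $G$ count the rounds in which it says to keep $a$, so that $\mathbb EG=(1-\eta)T$. If $a$ is ever withdrawn, then $Y\ge Tf\ge Gf$. Otherwise, each of these $G$ rounds adds at least $f$, because the products of $\tilde R_s$ form a subset of $S$. In both cases $Y\ge Gf$. Thus
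$$(1-\eta)f\le\mathbb EY/T\le f+1/T.$$
A pair outside $R_1$ never appears in $R_{jt}$. Averaging over $(S,R_1)$ and using (3) completes the proof. ∎

## Appendix B: Proof of Lemma 5.3

Choose integers $B\ge\max\{2,1/\xi\}$ and $M\ge4H/\xi^2$. Let $\mathcal V=\{0,\dots,B-1\}^M$, ordered lexicographically. Draw $V\in\mathcal V$ and $s\in\{1,\dots,M\}$ independently and uniformly.

Let $U$ agree with $V$ in its first $s-1$ digits, set $U_s=V_s-1\bmod B$, and draw its remaining digits afresh and uniformly. Given $s$, both $U$ and $V$ are uniform. We have $U<V$ unless $V_s=0$, which has probability $1/B\le\xi$.

Let $\bar\nu_s(v)$ be the average of $\nu_{v'}$ over the strings $v'$ that share their first $s$ digits with $v$. The sequence $\bar\nu_0(V),\dots,\bar\nu_M(V)$ is a martingale of probability vectors. Its increments are orthogonal, so
$$\sum_{s=1}^M\mathbb E\|\bar\nu_s(V)-\bar\nu_{s-1}(V)\|_2^2\le1.$$

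Given $s$ and the first $s$ digits of $V$, the remaining digits of $U$ and $V$ are independent. The conditional expectation of $\nu_U^\top Q\nu_V$ is therefore $\bar\nu_s(U)^\top Q\,\bar\nu_s(V)$.

Put $g=\bar\nu_{s-1}(U)=\bar\nu_{s-1}(V)$. Antisymmetry gives $g^\top Qg=0$, and hence
$$|\bar\nu_s(U)^\top Q\,\bar\nu_s(V)|\le\|\bar\nu_s(U)-g\|_1+\|\bar\nu_s(V)-g\|_1.$$
Taking expectations and applying the Cauchy–Schwarz inequality,
$$\big|\mathbb E[\nu_U^\top Q\nu_V]\big|\le\frac2M\sum_{s=1}^M\mathbb E\|\bar\nu_s(V)-\bar\nu_{s-1}(V)\|_1\le2\sqrt{H/M}\le\xi.\qquad∎$$
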